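# Asynchronous Distributed Consensus of Linear Agents: The Trade-off between Deadline and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical controllable linear agents with input bound $\beta$ must bring every local disagreement below a tolerance $\alpha$, and keep it there, by a deadline that depends on the centralized minimum consensus time $T^*$. We determine how many communication instants this takes for deterministic self-triggered protocols that anonymous agents run on arbitrary connected graphs, with messages of unrestricted length. Suppose that the system matrix has no eigenvalue in the open right half-plane and that its largest Jordan block on the imaginary axis has size $m\ge2$. For the deadline $\gamma T^*$ with $\gamma>1$, maximum degree $d\ge3$ and large $T^*$, the optimal worst-case number of updates per agent is
$$\frac{d\beta\,(T^*)^m}{\alpha}\Big(\gamma^{m-1}+(\gamma-1)^{-m(m-1)}\Big),$$
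up to constants that depend only on the agent model. A deadline $T^*+\Delta(T^*)$, with $\Delta$ positive and nondecreasing, can be met if and only if $\Delta(T)/T^{1-1/m}\to\infty$. If some eigenvalue lies in the open right half-plane, no deadline can be met.

## I. Introduction

A multi-agent system (MAS) with bounded actuators needs a certain minimum time $T^*$ to reach agreement, even under a central planner. Agents that communicate only with neighbours, and only at isolated instants, must also spend messages to learn where to go. It is natural to ask how the number of messages depends on the time allowed.

Sawant, Chakraborty and Pal [1] posed this question as an optimization problem: minimize the number of update instants, subject to a deadline that must hold on every connected graph. For scalar single integrators and deadlines $\gamma T^*$ with $\gamma\ge2$, they gave a closed-form protocol whose cost does not depend on $\gamma$. They did not treat shorter deadlines, and they left more complex dynamics for future work.

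De Persis and Frasca [2] bound the time and the communication of a particular self-triggered protocol for single integrators. The survey [3] points to the lack of quantitative performance guarantees in this area. Distributed computation of a minimum-time meeting point is studied in [4]–[6], including for double integrators, but those methods rely on information crossing the whole network. The lower bounds in [7], [8] concern agreement on values, without actuator limits. To our knowledge, no earlier work determines the communication needed by higher-order agents under a deadline that is uniform over all networks.

We study the problem of [1] for agents $\dot x_i=Ax_i+Bu_i$ with $(A,B)$ controllable. Call $A$ *marginal of order $m$* if it has no eigenvalue with positive real part and its largest Jordan block on the imaginary axis has size $m\ge1$. A chain of $m$ integrators is an example. For deterministic self-triggered protocols run by anonymous agents, our contributions are as follows.

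1. For marginal $A$ with $m\ge2$, every $\gamma>1$, maximum degree at least three and large $T^*$, we determine the optimal worst-case cost up to constants depending only on $(A,B)$ (Theorem 11). It diverges like $(\gamma-1)^{-m(m-1)}$ as $\gamma\downarrow1$ and grows like $\gamma^{m-1}$ as $\gamma\to\infty$. For $m=1$, our bounds match up to a factor logarithmic in $1/(\gamma-1)$.
2. For marginal $A$ with $m\ge2$, a positive nondecreasing allowance beyond $T^*$ suffices exactly when it grows faster than $(T^*)^{1-1/m}$ (Theorems 6 and 9).
3. If $A$ has an eigenvalue with positive real part, no deadline can be met, even though only initial conditions with $T^*<\infty$ are considered (Theorem 9).

Our protocols use no global information about the graph. As in [1], the agents start together, have exact timers and pay only for update instants. Unlike the protocol of [1], ours use long messages and heavy local computation. Their purpose is to identify the fundamental limit.

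The main difficulty is that agents cannot afford to wait until they have learned enough to choose a target. We let them hedge: their early inputs are chosen so that they can later be reinterpreted as small commitments to early targets. Three ingredients are adapted from earlier work. Steering toward the optimum of the data seen so far appears in [4]. Sampling a random walk at a uniform time is the device behind shift-coupling [9]. The indistinguishability argument for anonymous networks goes back to [10].

Section II formulates the problem. Section III presents the protocol for deadlines up to $2T^*$, and Section IV proves that it works. Section V gives the lower bounds. Section VI treats longer deadlines, Section VII gives examples, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. System description

Consider $n\ge2$ agents
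$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^\nu,\qquad |u_i(t)|\le\beta, \tag{1}$$
where $(A,B)$ is controllable and $|\cdot|$ is the Euclidean norm. Measurable inputs obeying the bound are called *admissible*. The agents are the nodes of a fixed, simple, undirected, connected graph. Agent $i$ has neighbour set $S_i$ and degree $n_i$. We put $\bar n_i=\max_{j\in S_i\cup\{i\}}n_j$.

Throughout, $c$ and $C$ denote positive constants that depend only on $(A,B)$ and may change from line to line.

### B. Consensus

The *local disagreement* of agent $i$ is $z_i=\sum_{j\in S_i}(x_i-x_j)$. Let $T^*$ be the infimum of the times at which admissible inputs, chosen with full knowledge of the initial condition, can make all states equal.

**Definition 1.** A *deadline* is a nondecreasing function $D:[0,\infty)\to[0,\infty)$ with $D(T)\ge T$. Fix $\alpha>0$. A protocol *meets* $D$ if, for every $n$, every connected graph and every initial condition with $T^*<\infty$,
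$$|z_i(t)|\le\alpha\qquad\text{for all } i \text{ and all } t\ge D(T^*).$$

### C. Communication model

Time $0$ is the first update instant of every agent. At that instant it reads the states and degrees of its neighbours. At each later update instant it reads their current states and the time-stamped messages that they broadcast before that instant.

After reading, the agent broadcasts a message. It also fixes its next update instant, possibly $\infty$, and an admissible input signal to be applied until then.

A *protocol* is a deterministic rule for these choices, common to all agents. It may use $A,B,\alpha,\beta,D$, the agent's own state and everything the agent has read. Agents are anonymous, so the neighbours' records are read as an unordered list. Every run must have finitely many updates in each bounded time interval. The protocols of [1] belong to this class.

Let $C_i(t)$ be the number of update instants of agent $i$ in $[0,t]$, and let $C_{MAS}(t)=\sum_iC_i(t)$.

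### D. Problem formulation

For a protocol $Q$ that meets $D$, define
$$\mathcal C_Q(d,T)=\sup\ \frac1n\,C_{MAS}\big(D(T^*)\big),$$
where the supremum is over connected graphs with degrees at most $d$ and initial conditions with $T^*\le T$.

**Problem 2.** Decide which deadlines can be met. For $D(T)=\gamma T$, determine $\mathcal C^*_\gamma(d,T)=\inf_Q\mathcal C_Q(d,T)$, the infimum being over protocols that meet $D$.

Dividing states and inputs by $\beta$ replaces $\alpha$ by $\alpha/\beta$ and leaves $T^*$ unchanged. We therefore take $\beta=1$, except in the statements of theorems and in Sections VI and VII.

### E. Attainable sets

We use the coordinates $y_i=e^{-At}x_i$, in which an agent with zero input is at rest. For a bounded interval $I$, put
$$\mathcal R(I)=\Big\{\int_Ie^{-As}Bu(s)\,ds:\ |u|\le1\Big\},\qquad \mathcal R(T)=\mathcal R([0,T]).$$
Write $p_\xi(s)=B^\top e^{-A^\top s}\xi$. By controllability, the analytic function $p_\xi$ vanishes identically only if $\xi=0$. The set $\mathcal R(I)$ is compact, convex and symmetric [11], and
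$$b\in\mathcal R(I)\iff \xi\cdot b\le\int_I|p_\xi|\quad\text{for all }\xi. \tag{2}$$

Let $\mathcal F$ be the finite-dimensional space of real functions $f(s)=\sum_\lambda b_\lambda e^{-\lambda s}$ with values in the input space, where $\lambda$ ranges over the eigenvalues of $A$ on the imaginary axis. Put $\|f\|=\sup_{\mathbb R}|f|$. The next lemma is of Remez–Turán type (compare [12]).

**Lemma 3.** Let $A$ be marginal of order $m$ and let $p=p_\xi$.

(a) Let $2\le h\le T$ and $W=\int_T^{T+h}|p|$. On $[0,T]$ we can write $p(s)=(1-s/T)^{m-1}f(s)+q(s)$ with $f\in\mathcal F$ and
$$\|f\|\le CT^{m-1}h^{-m}W,\qquad \sup_{[0,T]}|q|\le C\big(T^{m-2}h^{1-m}+h^{-2}\big)W.$$
In particular, $\sup_{[0,T]}|p|\le CT^{m-1}h^{-m}W$.

(b) There is $C_1\ge1$, depending only on $(A,B)$, such that $\eta\,\mathcal R(T)\subseteq\mathcal R([H,2H])$ whenever $T>0$, $\eta\ge1$ and $H\ge C_1\eta T$.

*Proof.* See Appendix A. ∎

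For marginal $A$, part (b) shows that the sets $\mathcal R(T)$ exhaust $\mathbb R^\nu$. Minimum consensus times are then finite, and they are attained by compactness. We fix $M=4C_1$.

## III. Protocol I: For $T^*<D(T^*)\le2T^*$

In this section and the next, $A$ is marginal of order $m$, $D(0)=0$, and $T<D(T)\le2T$ for $T>0$. The protocol has *levels* $\ell\in\mathbb Z$ with horizons $H_\ell=2^\ell$. Its parameters, fixed in Section IV, are:

- a number $K>0$, which defines the lengths $L_\ell=K(H_\ell+H_\ell^m)/\alpha$;
- strictly increasing times $0<\tau_\ell\le H_\ell/2$ with $\tau_\ell\to\infty$ as $\ell\to\infty$, which define the intervals $I_\ell=[\tau_\ell,\tau_{\ell+1})$;
- for each $r$, finitely many nonzero weights $\theta_{j,r}\ge0$, $j\le r$, with $\sum_j\theta_{j,r}=1$.

Note that $L_{\ell+1}\ge2L_\ell$. Every choice below is made by a fixed rule from the data that define it. Probability is used only to define the coefficients of a convex combination, so the protocol is deterministic.

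### A. Offers

Give the edge $\{i,j\}$ the length $1/\max(n_i,n_j)$, and measure walks and distances with these lengths. The *level-$\ell$ offer* of a node $w$ is a pair $(g,T)$ computed from the set of initial states within distance $4L_\ell$ of $w$. Here $T$ is the least time at which the corresponding sets $x_j(0)+\mathcal R(T)$ intersect, and $g$ is a point of the intersection.

Consider a random walk that starts at $i$, stays at each node $j$ for exactly $1/n_j$ time units, and then jumps to a uniformly chosen neighbour. By its time $s$ it has covered length at most $s$. Let $U_j$ be uniform on $[0,L_j]$, independently of each other and of the walk. Let $w_\ell$ be the position of the walk at time $\sum_{j\le\ell}U_j\le2L_\ell$, and let $(g_\ell,T_\ell)$ be the level-$\ell$ offer of $w_\ell$. We write $E_i$ for expectation.

The ball of radius $4L_\ell$ about $w_\ell$ contains $i$. It is contained in the ball of radius $4L_{\ell+1}$ about $w_{\ell+1}$, because $4L_\ell+2L_{\ell+1}\le4L_{\ell+1}$. Hence
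$$g_\ell-x_i(0)\in\mathcal R(T_\ell),\qquad T_\ell\le T_{\ell+1}\le T^*. \tag{3}$$
When $4L_\ell$ is smaller than every edge length, $w_\ell=i$ and $(g_\ell,T_\ell)=(x_i(0),0)$.

Call $\ell$ a *restart level* if $T_\ell\ge H_\ell$, and call $\tau_\ell$ its *restart time*. There are finitely many restart levels.

### B. The virtual input

To each sequence of offers we attach an admissible *virtual input*, with trajectory $y$ starting at $x_i(0)$. It uses two manoeuvres. We write $\operatorname{av}_I$ for the average over an interval $I$.

*Hedge.* For each $\ell$, let $v_\ell$ be an admissible input that steers $x_i(0)$ to $g_\ell$ in time $T_\ell$ and vanishes afterwards. At a restart level $\ell$, the *hedge* is an admissible input $u$ on $I_\ell$ that minimizes
$$\sup_{f\in\mathcal F,\ \|f\|\le1}\Big|\operatorname{av}_{I_\ell}(f\cdot u)-\operatorname{av}_{[0,T_\ell/2]}(f\cdot v_\ell)\Big|. \tag{4}$$
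A minimizer exists by weak compactness. For integrator chains, one may take the constant mean of $v_\ell$ over $[0,T_\ell/2]$.

*Transfer.* Suppose that $\ell+1$ is not a restart level and $j\le\ell$. By (3) and Lemma 3(b),
$$g_{\ell+1}-g_j\in2\mathcal R(2H_\ell)\subseteq\mathcal R([MH_\ell,MH_{\ell+1}]).$$
A *transfer* is an admissible input on $[MH_\ell,MH_{\ell+1}]$ that produces this displacement. It depends only on $\ell$ and the displacement, and it is zero when the displacement is zero. For $j\le r$, let $\psi_{j,r}$ be the path that rests at $g_j$ until time $MH_r$ and is then transferred successively to $g_{r+1},g_{r+2},\dots$, as long as these are not restart levels.

The virtual input obeys three rules.

1. Before the first restart time, transfer $y$ from $g_\ell$ to $g_{\ell+1}$ during $[MH_\ell,MH_{\ell+1}]$, for each $\ell$.
2. If $\ell$ is a restart level, abandon the current manoeuvre at time $\tau_\ell$ and apply the hedge on $I_\ell$.
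3. If $r$ is a restart level and $r+1$ is not, act as follows from $\tau_{r+1}$ until the next restart time, if there is one. Steer $y$ to $\sum_j\theta_{j,r}g_j$, arriving at time $D(T_r)$. Then follow $\sum_j\theta_{j,r}\psi_{j,r}$.

In Rule 3, (3) gives
$$\tau_{r+1}\le H_r\le T_r<2H_r,\qquad D(T_r)\le MH_r. \tag{5}$$
That the steering is possible is condition (R) of Lemma 5 below.

Since $\tau_{\ell+1}<MH_\ell$, a transfer to $g_{\ell+1}$ is begun only if $\ell+1$ is not a restart level. For the same reason, the virtual input on $I_\ell$ depends only on $x_i(0)$ and the offers of levels at most $\ell$.

### C. Update instants and control input

Agent $i$ applies
$$u_i(t)=E_i[\text{virtual input at time }t].$$
On a bounded time interval this is a finite convex combination of admissible inputs, so it is admissible. By linearity, $y_i(t)=E_i[y(t)]$.

Let $\chi$ be the continuous increasing function with $\chi(0)=0$ and $\chi(\tau_\ell)=6L_\ell$ that is affine on each $I_\ell$. Agent $i$ updates whenever $\bar n_i\chi(t)$ is an integer. It broadcasts its initial state, its degree and everything it has read. Therefore
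$$C_i(t)\le1+\bar n_i\chi(t). \tag{6}$$

These updates suffice to compute $u_i$. As $\chi$ advances by the length of an edge $\{i,j\}$, which is at least $1/\bar n_i$, agent $i$ updates at least once. By induction on the number of edges, agent $i$ has by time $t$ read the initial states and degrees along every walk from $i$ of length at most $\chi(t)$. The nested messages arrange these walks in a tree.

For $t\in I_\ell$, this tree contains all walks of length at most $2L_\ell+4L_\ell$. It therefore determines the joint law of the offers of levels at most $\ell$, without node labels. Hence $u_i(t)$ can be computed at the last update instant not later than $t$.

## IV. $\alpha$-Consensus under Protocol I

### A. Sufficient conditions on the parameters

**Lemma 4.** Let $F$ be a bounded measurable vector function of $(w_j,w_{j+1},\dots)$. Then
$$\Big|\sum_{k\in S_i}(E_iF-E_kF)\Big|\le\frac{2\sup|F|}{L_j}.$$

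*Proof.* From time $1/n_i$ on, the walk from $i$ is a walk from a uniformly chosen neighbour. Hence $n_i^{-1}\sum_{k\in S_i}E_kF$ is obtained from $E_iF$ by replacing $U_j$ with $U_j+1/n_i$. The densities of these two variables differ by at most $2/(n_iL_j)$ in $L^1$. Multiplying by $n_i$ gives the claim. ∎

Put $\omega(t)=\int_0^t\|e^{As}B\|\,ds$, so that $\omega(t)\le C(t+t^m)$.

**Lemma 5.** Protocol I is well defined and meets $D$ if the following two conditions hold.

(R) Let $r$ be a restart level such that $r+1$ is not. Let $y$ start at $x_i(0)$ and be driven by any admissible input that equals the hedge on $I_j$ for every restart level $j\le r$. Then
$$\sum_j\theta_{j,r}g_j-y(\tau_{r+1})\in\mathcal R([\tau_{r+1},D(T_r)]).$$

(S) For every $J\in\mathbb Z$,
$$4\,\omega(MH_{J+1})\Big(\frac1{L_J}+\sum_{j<J}\frac{\sup_{r\ge J}\theta_{j,r}}{L_j}\Big)\le\alpha.$$

*Proof.* See Appendix B. ∎

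### B. Feasible deadlines

**Theorem 6.** Let $A$ be marginal of order $m$. Let $\Delta\ge0$ be nondecreasing and positive on $(0,\infty)$, with $\Delta(T)/T^{1-1/m}\to\infty$ as $T\to\infty$. Then some protocol meets $D(T)=T+\Delta(T)$.

*Proof.* Replacing $\Delta(T)$ by $\min(\Delta(T),T)$, we may assume $\Delta(T)\le T$. For each $r$ there is $\delta_r\in(0,H_r]$ such that
$$2\int_0^{\delta_r}|p_\xi|\le\int_T^{D(T)}|p_\xi|\qquad\text{for all }\xi\text{ and all }T\in[H_r,2H_r]. \tag{7}$$
Indeed, $\int_T^{T+\Delta(H_r)}|p_\xi|$ has a positive minimum over $|\xi|=1$ and these $T$. For large $r$, Lemma 3(a) with $h=\Delta(T)$ allows the choice
$$\delta_r=\min\Big(H_r,\ c\inf_{T\ge H_r}\frac{\Delta(T)^m}{T^{m-1}}\Big),$$
which tends to infinity.

Take $\theta_{r,r}=1$ and $\tau_{r+1}=\frac{H_r}{1+H_r}\inf_{\ell\ge r}\delta_\ell$. With $T=T_r$, $\tau=\tau_{r+1}$ and $p=p_\xi$, relations (3), (5) and (7) give
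$$\xi\cdot(g_r-y(\tau))\le\int_0^T|p|+\int_0^\tau|p|=\int_\tau^T|p|+2\int_0^\tau|p|\le\int_\tau^{D(T)}|p|.$$
By (2), this is (R). Condition (S) holds for a sufficiently large constant $K$, since $\omega(MH_{J+1})\le C(H_J+H_J^m)$. ∎

### C. $\alpha$-consensus within time $(1+\varepsilon)T^*$

The preceding proof writes off everything done before $\tau_{r+1}$. For the deadline $(1+\varepsilon)T$, it needs the final target by a time of order $\varepsilon^mT$. Hedging postpones this to a time of order $\varepsilon^{m-1}T$, which yields the optimal cost. Put
$$\Lambda(\varepsilon)=\begin{cases}1+\lceil\log_2(1/\varepsilon)\rceil&\text{if }m=1\text{ and }\varepsilon<1,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 7.** Let $A$ be marginal of order $m$ and let $0<\varepsilon\le1$. With suitable parameters, Protocol I meets $D(T)=(1+\varepsilon)T$. Moreover, there is $t_0=t_0(A,B,\varepsilon)$ such that, in every run,
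$$C_i(t)\le1+C\,\Lambda(\varepsilon)\,\frac{\bar n_i\beta}{\alpha}\,\varepsilon^{-m(m-1)}\,t^m\qquad\text{for all } i \text{ and all } t\ge t_0.$$

*Proof.* See Appendix C. ∎

## V. Optimality of Protocol I

### A. Necessary conditions on feasible protocols

Fix a protocol $Q$ and $d\ge3$. Suppose that all agents of a $d$-regular graph start at the same state $a$. By induction on the updates, they all have the same update instants, messages and input, and these do not depend on the graph. Call this the *reference run* from $a$. Let $k_a(t)$ be its number of updates per agent in $[0,t]$, so that $1\le k_a(t)<\infty$.

The next lemma makes no assumption on the spectrum of $A$.

**Lemma 8.** Let $Q$ meet $D$. Let $T>0$, $|\zeta|=1$ and $\varphi(s)=|B^\top e^{A^\top s}\zeta|$, and abbreviate $D=D(T)$. Then:

(a) $\displaystyle\frac{9\alpha}{d}\,k_0(t)\ge\int_{D-t}^D\varphi-2\int_0^{D-T}\varphi$ for $0<t\le T$;

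(b) $\displaystyle\frac{9\alpha}{d}\,\sup_ak_a(D)\ge\int_{D-T}^D\varphi$;

(c) $\displaystyle\mathcal C_Q(d,T)\ge\sup_ak_a(D)$.

*Proof.* See Appendix D. ∎

By controllability, $\int_0^1|B^\top e^{A^\top s}\xi|\,ds\ge c|\xi|$ for all $\xi$. Hence
$$\int_s^{s+1}\varphi\ge c\,|e^{A^\top s}\zeta|. \tag{8}$$

Suppose that $A$ is marginal of order $m$. Take a generalized eigenvector of $A^\top$ of rank $m$ for an eigenvalue on the imaginary axis, chosen real if that eigenvalue is zero. Let $\zeta$ be its normalized real part. The Jordan form gives
$$c(1+s)^{m-1}\le|e^{A^\top s}\zeta|\le C(1+s)^{m-1}\qquad(s\ge0).$$
Summing (8) over the last $\lceil t/2\rceil$ unit intervals before $D$, and integrating the upper bound, we obtain constants $c_1,C_2>0$ with
$$\int_{D-t}^D\varphi\ge c_1tD^{m-1}\quad(1\le t\le D),\qquad\int_0^h\varphi\le C_2(h+h^m)\quad(h\ge0). \tag{9}$$

### B. Infeasible deadlines

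**Theorem 9.**

(a) If $A$ has an eigenvalue with positive real part, no protocol meets any deadline.

(b) Let $A$ be marginal of order $m\ge2$. If some protocol meets the deadline $T+\Delta(T)$, then $\Delta(T)/T^{1-1/m}\to\infty$. In particular, no protocol meets $D(T)=T$.

*Proof.* (a) Let $\sigma>0$ be the real part of such an eigenvalue. Take a unit vector $\zeta$ in the span of the real and imaginary parts of a corresponding eigenvector of $A^\top$. Then $ce^{\sigma s}\le|e^{A^\top s}\zeta|\le Ce^{\sigma s}$. For $T\ge1$, Lemma 8(a) and (8) give
$$\frac{9\alpha}d\,k_0(1)\ge e^{\sigma D(T)}\big(c-Ce^{-\sigma T}\big).$$
The right side tends to infinity with $T$, while the left side is finite.

(b) Otherwise there are a number $C'$ and a sequence $T\to\infty$ along which $2C_2(\Delta(T)+\Delta(T)^m)\le C'T^{m-1}$. Fix $t\ge1$ with $c_1t>C'$. By Lemma 8(a) and (9),
$$\frac{9\alpha}d\,k_0(t)\ge(c_1t-C')\,T^{m-1}\to\infty,$$
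which is again impossible. ∎

### C. Lower bound on the communication cost

**Theorem 10.** Let $A$ be marginal of order $m$. There is $C_3$, depending only on $(A,B)$, such that every protocol $Q$ meeting $D(T)=\gamma T$, $\gamma>1$, satisfies
$$\mathcal C_Q(d,T)\ge c\,\frac{d\beta T^m}{\alpha}\Big(\gamma^{m-1}+(\gamma-1)^{-m(m-1)}\Big)\qquad(d\ge3,\ T\ge C_3).$$

*Proof.* Put $C_3=\max(1,8C_2/c_1)$ and $\varepsilon=\gamma-1$. Lemma 8(b),(c) and (9) give
$$\mathcal C_Q(d,T)\ge c\,d\,\gamma^{m-1}T^m/\alpha.$$
If $C_3\varepsilon^m>1$, then $\varepsilon^{-m(m-1)}\le C_3^{m-1}$, and this bound suffices.

Otherwise, put $t=\gamma T$ and $\hat T=t/(C_3\varepsilon^m)$. Then $\hat T\ge t\ge1$ and $\varepsilon\hat T\ge1$. Apply Lemma 8(a) with $\hat T$ in place of $T$. By (9),
$$\frac{9\alpha}d\,k_0(t)\ge c_1t\hat T^{m-1}-4C_2(\varepsilon\hat T)^m\ge\frac{c_1}2\,t\hat T^{m-1}\ge c\,\varepsilon^{-m(m-1)}T^m.$$
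Lemma 8(c) gives $\mathcal C_Q(d,T)\ge k_0(t)$. Averaging the two lower bounds completes the proof. ∎

## VI. Protocol II: For $D(T^*)>2T^*$

For long deadlines we follow [1] and reduce the input bound. Given $\gamma>2$, put $\eta=\max(1,\gamma/M)$. *Protocol II* is the protocol of Theorem 7 with $\varepsilon=1$ and input bound $\beta/\eta$. We can now state the main result.

**Theorem 11.** Let $(A,B)$ be controllable, with $A$ marginal of order $m$. Let $\gamma>1$ and
$$\Gamma(\gamma)=\gamma^{m-1}+(\gamma-1)^{-m(m-1)}.$$
There is $T_0=T_0(A,B,\gamma)$ such that, for all $\alpha,\beta>0$, $d\ge3$ and $T\ge T_0$,
$$c\,\frac{d\beta T^m}\alpha\,\Gamma(\gamma)\ \le\ \mathcal C^*_\gamma(d,T)\ \le\ 1+C\,\Lambda(\gamma-1)\,\frac{d\beta T^m}\alpha\,\Gamma(\gamma).$$
Here $c$ and $C$ depend only on $(A,B)$, and $\Lambda\equiv1$ if $m\ge2$. A single protocol, independent of $d$ and $T$, attains the upper bound.

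*Proof.* The lower bound is Theorem 10. For $\gamma\le2$, the upper bound is Theorem 7 with $t=\gamma T$. For $2<\gamma\le M$, Protocol II meets the deadline $2T^*$, and Theorem 7 applies in the same way.

Let $\gamma>M$, and let $\tilde T^*$ be the minimum consensus time under the input bound $\beta/\eta$. Lemma 3(b) gives $\tilde T^*\le2C_1\eta T^*$. Protocol II therefore keeps $|z_i|\le\alpha$ from time $2\tilde T^*\le M\eta T^*=\gamma T^*$ on. By Theorem 7,
$$C_i(\gamma T)\le1+C\,\frac{d\beta}{\eta\alpha}(\gamma T)^m=1+CM\,\frac{d\beta T^m}\alpha\,\gamma^{m-1}.\qquad∎$$

## VII. Examples

*Single integrators.* The protocols of [1] use at most $1+2n_i\beta T^*/\alpha$ updates at agent $i$. By Theorem 10, this order is worst-case optimal for $d\ge3$ and large $T^*$, even when arbitrary messages are allowed. Theorem 7 covers $1<\gamma<2$, in any fixed dimension, at the price of a logarithmic factor.

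*Double integrators.* Vehicles with bounded acceleration have $m=2$. For large $T^*$, the optimal cost has order
$$\frac{d\beta(T^*)^2}{\alpha}\Big(\gamma+\frac1{(\gamma-1)^2}\Big),$$
and the allowance beyond $T^*$ must grow faster than $\sqrt{T^*}$.

The hard instance consists of two groups that approach each other and must brake at once. An agent that learns this $t$ time units late overshoots by a distance of order $tT^*$. An allowance $\Delta$ recovers only a distance of order $\Delta^2$.

*Dwell times.* For $m\ge2$, the cost is superlinear in $T^*$. Hence no protocol meeting a deadline $\gamma T^*$ has a positive minimum inter-update time that is uniform over initial conditions and graphs of degree at most three.

## VIII. Conclusion and Future Work

For anonymous linear agents that are marginal of order $m\ge2$, we identified the threshold for feasible deadlines under deterministic self-triggered protocols. We also determined, up to constants and for large $T^*$, the worst-case number of updates for every deadline $\gamma T^*$. The independence of cost and deadline observed in [1] is thus special to first-order dynamics.

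We have not addressed the logarithmic gap for $m=1$, messages of bounded length, or protocols that use identifiers or randomness.

## Appendix

### A. Proof of Lemma 3

(a) Write $p=\sum_\lambda p^\lambda$ with $p^\lambda(s)=e^{-\lambda s}P_\lambda(s)$, where $\lambda$ ranges over the distinct eigenvalues of $A$ and $P_\lambda$ is a polynomial. If $\operatorname{Re}\lambda=0$, then $\deg P_\lambda<m$.

The functions $p_\xi$ form a finite-dimensional, translation-invariant space on which $\int_0^1|p|$ is a norm. Hence the coefficients of each $P_\lambda$ are bounded by $C\int_0^1|p|$. The decomposition commutes with translation, so for every real $s'$,
$$|p^\lambda(s')|\le C\int_{s'}^{s'+1}|p|.$$
If $\operatorname{Re}\lambda<0$, we likewise have
$$|p^\lambda(s)|\le Ce^{-c(s'-s)}\int_{s'}^{s'+1}|p|\qquad(s\le s').$$
Taking $s'=T+h-1$ bounds each such term on $[0,T]$ by $Ce^{-c(h-1)}W\le Ch^{-2}W$.

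If $\operatorname{Re}\lambda=0$, integrating the first bound gives $\int_T^{T+h-1}|P_\lambda|\le CW$. Expand $P_\lambda(s)=\sum_{k<m}b_{\lambda,k}(T-s)^k$. Rescale the interval to unit length and use equivalence of norms on polynomials of degree less than $m$. Since $h-1\ge h/2$, this gives $|b_{\lambda,k}|\le Ch^{-k-1}W$.

Put
$$f(s)=T^{m-1}\sum_{\operatorname{Re}\lambda=0}b_{\lambda,m-1}e^{-\lambda s}.$$
It is real because $p$ is real, and it satisfies the stated bound. On $[0,T]$, each term with $k\le m-2$ is at most $CT^kh^{-k-1}W\le CT^{m-2}h^{1-m}W$. This proves the bound on $q$. The last assertion follows from $2\le h\le T$.

(b) We first show that, for some $C_1\ge1$,
$$\sup_{[0,H]}|p|\le\frac{C_1}H\int_H^{2H}|p|\qquad(H>0). \tag{10}$$
For $H\ge2$, use (a) with $h=T=H$.

For $H\le2$, each component of $s\mapsto p(Hs)$ solves the scalar linear differential equation whose characteristic polynomial is that of $-HA$. Its coefficients are continuous in $H\in[0,2]$. Consider the solutions whose vector of initial derivatives has norm one. By compactness, their suprema on $[0,1]$ are uniformly bounded, and their $L^1$ norms on $[1,2]$ are uniformly bounded away from zero. This proves (10).

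If $H\ge C_1\eta T$, then (10) gives $\eta\int_0^T|p|\le\int_H^{2H}|p|$. The inclusion follows from (2). ∎

### B. Proof of Lemma 5

Condition (R) makes Rule 3 executable, so the protocol is well defined. If $T^*=0$, all inputs and disagreements vanish. Assume $T^*>0$, and choose $g^*$ with $g^*-x_i(0)\in\mathcal R(T^*)$ for every $i$.

Fix $t\ge D(T^*)$, and let $J$ satisfy $MH_J\le t<MH_{J+1}$. For a given sequence of offers, let $r$ be the last restart level, with $r=-\infty$ if there is none. If $r$ is finite, then $t\ge D(T_r)$, so the steering in Rule 3 is complete.

If $r<J$, the virtual trajectory is at $g_J$ at time $MH_J$, and so $y(t)=\psi_{J,J}(t)$. If $r\ge J$, then $y(t)=\sum_j\theta_{j,r}\psi_{j,r}(t)$. Hence
$$y(t)-g^*=Y_J+\sum_{j<J}Y_j,$$
where
$$Y_J=\begin{cases}\psi_{J,J}(t)-g^*,&r<J,\\[2pt] \sum_{j=J}^r\theta_{j,r}\big(\psi_{j,r}(t)-g^*\big),&r\ge J,\end{cases}$$
and, for $j<J$,
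$$Y_j=\begin{cases}0,&r<J,\\[2pt] \theta_{j,r}\big(\psi_{j,r}(t)-g^*\big),&r\ge J.\end{cases}$$

The offers of levels at least $J$ determine whether $r\ge J$ and, if so, the value of $r$. The path $\psi_{j,r}$ involves only offers of levels at least $j$. Thus, for every $j\le J$, the vector $Y_j$ is a function of $(w_j,w_{j+1},\dots)$, and this function does not depend on the starting agent $i$.

Each point $\psi_{j,r}(t)$ or $\psi_{J,J}(t)$ above lies in $x_i(0)+\mathcal R(t)$. Indeed, by (3) its initial offer is reachable by time $t$ and before its transfers begin, and the transfers are admissible. Also $g^*\in x_i(0)+\mathcal R(t)$, and $|e^{At}b|\le\omega(t)$ for $b\in\mathcal R(t)$. Therefore
$$|e^{At}Y_J|\le2\omega(t),\qquad|e^{At}Y_j|\le2\omega(t)\sup_{r\ge J}\theta_{j,r}\quad(j<J).$$
We extend each $Y_j$ by zero to sequences that arise from no starting agent.

Now $x_i(t)=e^{At}g^*+\sum_{j\le J}E_i[e^{At}Y_j]$. Applying Lemma 4 to each term and using (S) gives $|z_i(t)|\le\alpha$. ∎

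### C. Proof of Theorem 7

*1) Quality of the hedge.* For $f\in\mathcal F$, the function $|f|$ is almost periodic. By Bohr's mean value theorem [13], its averages over intervals converge to a limit as their length tends to infinity, uniformly in their location. Applying this to a finite net of the unit ball of $\mathcal F$, we find $h_\varepsilon$ such that
$$\big|\operatorname{av}_I|f|-\operatorname{av}_{I'}|f|\big|\le\varepsilon\|f\|\qquad(f\in\mathcal F,\ |I|,|I'|\ge h_\varepsilon). \tag{11}$$

As $u$ ranges over admissible inputs, the functionals $f\mapsto\operatorname{av}_I(f\cdot u)$ form a compact convex set with support function $\operatorname{av}_I|f|$. By (11), the sets for $I$ and $I'$ are within Hausdorff distance $\varepsilon$ in the dual norm. So the minimum in (4) is at most $\varepsilon$ whenever $|I_\ell|\ge h_\varepsilon$ and $T_\ell/2\ge h_\varepsilon$.

*2) Parameters.* Let $\kappa=c_0\varepsilon^{m-1}$, where the constant $c_0\le4^{-m-2}$ is fixed in step 3. Let $N=\lceil\log_2(1/\varepsilon)\rceil$. Choose $\ell_0\ge0$ with $\kappa H_{\ell_0}\ge h_\varepsilon$ and $H_{\ell_0}\ge2\varepsilon^{-2}$.

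Let $\tau'_\ell$ be the times in the proof of Theorem 6 for $\Delta(T)=\varepsilon T$, and put
$$\tau_\ell=\min(\tau'_\ell,\varepsilon\kappa H_\ell)\quad(\ell\le\ell_0),\qquad\tau_\ell=\kappa H_\ell\quad(\ell>\ell_0).$$

For $r<\ell_0$, take $\theta_{r,r}=1$. Then (R) holds as in Theorem 6.

For $r\ge\ell_0$, put $j_0=\max(\ell_0,r-N)$ and
$$\theta_{j,r}=4^{m+1}\kappa\,2^{j-r}\qquad(j_0\le j<r).$$
Give the remaining weight to $\theta_{r,r}$, which is then at least $4^{m+1}\kappa$.

*3) Condition (R) for $r\ge\ell_0$.* Write $T=T_r\ge H_r$ and $\tau=\tau_{r+1}$. For $j\ge\ell_0$ we have $\kappa H_j\le|I_j|\le2\kappa H_j$. Consequently,
$$\tau_{j_0}\le\varepsilon\kappa T,\qquad\tau\le2\kappa T,\qquad\theta_{j,r}\ge\frac{2\cdot4^m|I_j|}{T}\quad(j_0\le j\le r). \tag{12}$$

Fix $\xi$, and let $p=p_\xi$ and $W=\int_T^{(1+\varepsilon)T}|p|$. For an admissible input $u$, define the nonnegative function $e_p(u)=|p|-p\cdot u$. Put $\mu_j=\int_0^Te_p(v_j)$. Since $T_j\le T$ for $j\le r$,
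$$\xi\cdot(g_j-x_i(0))=\int_0^T|p|-\mu_j.$$
If $u$ is the input in (R), it follows that
$$\xi\cdot\Big(\sum_j\theta_{j,r}g_j-y(\tau)\Big)=\int_\tau^T|p|+\int_0^\tau e_p(u)-\sum_j\theta_{j,r}\mu_j.$$
By (2), it suffices to prove
$$\int_0^\tau e_p(u)\le\sum_j\theta_{j,r}\mu_j+W. \tag{13}$$

Apply Lemma 3(a) with $h=\varepsilon T$, and put $\bar q=\sup_{[0,T]}|q|$. Since $T\ge2\varepsilon^{-2}$,
$$\varepsilon\|f\|+\bar q\le C\varepsilon^{1-m}W/T. \tag{14}$$
With $e_f(v)=|f|-f\cdot v$, every admissible $v$ satisfies
$$\big|e_p(v)-(1-s/T)^{m-1}e_f(v)\big|\le2\bar q\qquad\text{on }[0,T]. \tag{15}$$

Let $j_0\le j\le r$. We claim that some interval $I'\subseteq[0,3T/4]$ with $|I'|\ge T/4$ satisfies
$$\operatorname{av}_{I_j}e_f(u)\le2\operatorname{av}_{I'}e_f(v_j)+2\varepsilon\|f\|. \tag{16}$$
Both $|I_j|$ and $T/4$ are at least $h_\varepsilon$, so step 1 applies.

*Case 1: $T_j>T/2$.* Either $j=r$ or $T_j>H_r/2\ge H_j$. So $j$ is a restart level, and $u$ is the hedge on $I_j$. Take $I'=[0,T_j/2]$. Then (16) follows from (11) and the bound on (4).

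*Case 2: $T_j\le T/2$.* Take $I'=[T/2,3T/4]$, where $v_j=0$ and $e_f(v_j)=|f|$ almost everywhere. Then (16) follows from $e_f(u)\le2|f|$ and (11).

By (15),
$$\mu_j\ge|I'|\big(4^{1-m}\operatorname{av}_{I'}e_f(v_j)-2\bar q\big),$$
and so $\operatorname{av}_{I'}e_f(v_j)\le4^m\mu_j/T+4^m\bar q/2$. Combining this with (12), (15) and (16) gives
$$\int_{I_j}e_p(u)\le\theta_{j,r}\mu_j+|I_j|\big((4^m+2)\bar q+2\varepsilon\|f\|\big).$$
By (12), the interval $[0,\tau_{j_0}]$ contributes at most $2\varepsilon\kappa T(\|f\|+\bar q)$. Summing and using (14), we get
$$\int_0^\tau e_p(u)-\sum_j\theta_{j,r}\mu_j\le C\kappa T\big(\varepsilon\|f\|+\bar q\big)\le Cc_0W.$$
The last constant $C$ does not depend on $c_0$ or $\varepsilon$. Choosing $c_0\le1/C$ proves (13).

*4) Condition (S).* For $j<J$, we have $\sup_{r\ge J}\theta_{j,r}\le4^{m+1}\kappa2^{j-J}$, and this supremum vanishes if $j<J-N$. Also $L_J/L_j\le2^{m(J-j)}$. The left side of (S) is therefore at most
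$$\frac{C\alpha}K\Big(1+4^{m+1}\kappa\sum_{k=1}^N2^{(m-1)k}\Big)\le\frac{C\alpha\Lambda(\varepsilon)}K.$$
For $m\ge2$, the last step uses a geometric sum and $\kappa2^{(m-1)N}\le2^{m-1}$. For $m=1$, the sum equals $N$. Thus (S) holds with $K=C\Lambda(\varepsilon)$, and Lemma 5 shows that the deadline is met.

*5) Cost.* Let $t\ge t_0:=\tau_{\ell_0+1}$, and let $t\in I_\ell$. Then $1\le H_\ell\le t/\kappa$, so
$$\chi(t)\le6L_{\ell+1}\le\frac{C\Lambda(\varepsilon)}\alpha\Big(\frac t\kappa\Big)^m.$$
The claim follows from (6) and $\kappa=c_0\varepsilon^{m-1}$. ∎

### D. Proof of Lemma 8

*1) Locality.* Let $0=s_1<s_2<\cdots$ be the update instants of the reference run from $a$, with $s_k=\infty$ if there are fewer than $k$. Suppose that, in a $d$-regular graph, all agents within $k$ edges of agent $i$ start at $a$. We claim that agent $i$ follows the reference run on $[0,s_{k+1})$.

For $k=1$, agent $i$ reads the reference data at time $0$. For the step from $k$ to $k+1$, agent $i$ and its neighbours all follow the reference run on $[0,s_{k+1})$. Agent $i$ then reads the reference data at $s_{k+1}$ too, which proves the claim. In particular, it follows the reference run on $[0,t]$ if $k\ge k_a(t)$.

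*2) The graph.* Take two trees of depth $k\ge1$ with roots $o$ and $o'$. Each root has $d$ children, and every other non-leaf node has $d-1$ children. Join the two sets of leaves by a simple $(d-1)$-regular bipartite graph. The result $G_k$ is connected and $d$-regular, with layers $0,\dots,2k+1$ running from $o$ to $o'$.

Suppose that $|z_i|\le\alpha$ for all $i$. Let $\delta_j$ be the mean state of layer $j$ minus that of layer $j+1$. Averaging $z_i$ over each layer gives
$$d|\delta_0|\le\alpha,\qquad|(d-1)\delta_j-\delta_{j-1}|\le\alpha\quad(1\le j\le k).$$
By induction, $|\delta_j|\le\alpha/(d-2)$ for $j\le k$, and by symmetry this holds for all $j$. Hence
$$|x_o-x_{o'}|\le\frac{(2k+1)\alpha}{d-2}\le\frac{9k\alpha}d. \tag{17}$$

*3) The initial condition.* Put $\xi=e^{A^\top D}\zeta$ and $p=p_\xi$. Then $|p(s)|=\varphi(D-s)$ and
$$\zeta\cdot x_i(D)=\xi\cdot x_i(0)+\int_0^Dp\cdot u_i.$$
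Choose $b\in\mathcal R(T)$ with $\xi\cdot b=\int_0^T|p|$.

If the set of initial states is $\{a,a+2b\}$, then $T^*=T$. Indeed, all agents can reach $y=a+b$ at time $T$. Agreement at a time $T'<T$ would require $b\in\mathcal R(T')$, which contradicts (2).

Start the tree of $o$ at $a$ and the tree of $o'$ at $a+2b$. Since $Q$ meets the deadline, (17) holds at time $D$.

*4) Proof of (a).* Take $a=0$ and $k=k_0(t)$, and let $u^0$ be the input of the reference run from $0$. Replacing $\zeta$ by $-\zeta$ if necessary, we may assume $\int_0^tp\cdot u^0\le0$. By step 1, agent $o$ applies $u^0$ on $[0,t]$. Therefore
$$\zeta\cdot\big(x_{o'}(D)-x_o(D)\big)\ge2\int_0^T|p|-\int_0^D|p|-\int_t^D|p|=\int_0^t|p|-2\int_T^D|p|.$$
Together with (17), this is (a).

*5) Proof of (b).* For $j\ge0$, let $\phi_j$ be the value of $\zeta\cdot x(D)$ in the reference run from $2jb$. Then
$$\Big|\phi_j-2j\int_0^T|p|\Big|\le\int_0^D|p|.$$
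The mean increment of $\phi_j$ therefore tends to $2\int_0^T|p|>0$. So some $j$ has $\phi_{j+1}-\phi_j\ge\int_0^T|p|$.

Take $a=2jb$ and $k=\max(k_a(D),k_{a+2b}(D))$. Both roots follow their reference runs on $[0,D]$, and (17) gives (b).

*6) Proof of (c).* On $G_k$, start one agent at $a+2b$ and all others at $a$, so that $T^*=T$. By step 1, every agent more than $k_a(D)$ edges away from the exceptional one makes $k_a(D)$ updates in $[0,D]$. The number of remaining agents is bounded independently of $k$. Letting $k\to\infty$ gives $\mathcal C_Q(d,T)\ge k_a(D)$ for every $a$. ∎
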